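# Approximating the Pareto Frontier of Politically Fair Districting: A Multilevel Scheme for the Model without Contiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politically fair districting trades the moment of inertia of a plan against its efficiency gap, partisan asymmetry, and competitiveness. This paper gives a randomized polynomial-time approximation scheme for this trade-off, for any number of districts, when contiguity is not imposed and any unit may serve as a district's center. Distances are Euclidean in the plane or are shortest-path distances in a planar graph. For accuracy $\varepsilon$, the algorithm returns a list of plans whose length does not depend on the instance. Every plan with district populations within 50% of the ideal is matched by a listed plan whose moment of inertia is at most $1+\varepsilon$ times as large. If turnout is bounded below, the population deviation and all three fairness metrics worsen by an additive $O(\varepsilon+p_{\max})$, where $p_{\max}$ is the largest unit population relative to the ideal district population. The efficiency gap carries a further term for nearly tied districts.

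## 1. Introduction

A districting commission needs to know how much compactness it must give up to obtain a given degree of political fairness. Swamy, King and Jacobson (2023) formulate this question as a multi-objective problem. Their multilevel heuristic coarsens the map, solves integer programs for two objectives at a time, and refines the results. It has no performance guarantee. Their closing questions concern optimizing more than two objectives together, accounting for variation between elections, and controlling the effect of coarsening on district composition.

This paper addresses these questions for the assignment model of Hess et al. (1965), which has no contiguity constraints. The main result (Theorem 1) is not tied to one metric. It approximates the *distribution of district compositions* of every reasonably balanced plan, at a $1+\varepsilon$ loss in compactness and with exactly the required number of districts. Guarantees for the three fairness metrics follow simultaneously, and for any fixed number of elections (Corollary 1). For polynomially bounded data, the running time is $f(\varepsilon)\,n^{O(1)}$, however many districts there are.

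The result has four restrictions.

1. The returned districts need not be contiguous. Section 3.3 shows that this restriction cannot be removed in general.
2. District populations and vote totals carry an additive error, which is small when the units are small.
3. A center need not belong to its own district.
4. The dependence on $\varepsilon$ is very large, and no claim of practical speed is made.

Section 2 reviews related work, and Section 3 states the model and the results. Section 4 presents the algorithm, and Section 5 concludes. The supporting proofs are in the e-companion.

## 2. Related Literature

### 2.1. Algorithms for Districting

Cohen-Addad et al. (2017) compute locally optimal balanced plans for the moment of inertia, without political data. Chuang et al. (2024) prove hardness results for competitive districts and study a local search heuristic. Chen et al. (2026) give approximation algorithms for packing compact districts with balanced composition, where the districts need not cover the state.

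### 2.2. Constrained Clustering

Minimizing the moment of inertia is a constrained $k$-means problem. Approximation schemes with size or composition constraints are known when the running time may be exponential in the number of clusters (Bandyapadhyay et al. 2020, Bhore et al. 2025).

For an arbitrary number of clusters, the closest results are the following.

- Arora et al. (1998) give a quasi-polynomial scheme for Euclidean capacitated $k$-median with slightly violated capacities.
- Cohen-Addad (2020) states quasi-polynomial schemes for capacitated $k$-median and $k$-means in doubling metrics, and a polynomial scheme for $k$-median in the plane.
- Wu et al. (2022) give a quasi-polynomial scheme for fair $k$-median in doubling metrics.
- Cohen-Addad et al. (2023) give a quasi-polynomial scheme for capacitated $k$-median in planar graphs. Their embedding, improved by Le (2026), controls expected distances rather than squared distances.
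- Cheng et al. (2026) obtain a constant factor for capacitated clustering in low dimension using extra centers.

Several of these results satisfy their constraints exactly, which Theorem 1 does not. In return, Theorem 1 treats squared distances in planar graphs, two-sided population bounds, and nonconvex plan-wide requirements together, in polynomial time. To the author's knowledge, no polynomial scheme had been published for squared planar distances even with approximate population balance as the only constraint.

### 2.3. Borrowed Techniques

Using a reference solution wherever a random decomposition cuts badly is an idea of Cohen-Addad et al. (2021) and Cohen-Addad (2020). The greedy ball selections follow Mettu and Plaxton (2003). The planar network adapts the additive embedding of Chang et al. (2023). The dynamic program uses approximate sums in the manner of Lampis (2014), and the last step is iterated rounding as in Bera et al. (2019). The central new step is Lemma 3, which interpolates gradually between an optimal plan and a fractional one while preserving district compositions and the number of districts.

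## 3. Multi-objective Politically Fair Districting

### 3.1. The Districting Problem

Let $V$ be a set of $n$ units and let $K\le n$ be the number of districts. The distance $d$ is either the shortest-path distance in a connected planar graph on $V$ with positive integer edge lengths, or the Euclidean distance between distinct integer points in the plane. Each unit has an integer population and $m$ integer counts not exceeding that population, such as votes or group memberships. Let $N\ge\max(n,4)$ bound the absolute values of all input integers.

Scale the populations $p_i\ge0$ so that $\sum_i p_i=K$, and let $p_{\max}=\max_i p_i$. Let $a_i\in\{1\}\times[0,1]^m$ consist of a 1 followed by the counts per resident of unit $i$. A *plan* $z$ assigns each unit to one of the districts $z(1),\dots,z(K)$. The *profile* of district $k$ is $\sum_{i\in z(k)}p_ia_i$, and its first coordinate is the district population. Profiles are compared in the maximum norm.

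A plan is *admissible* if all district populations lie in $[1/2,3/2]$. Compactness is measured by

$$\phi_{comp}(z)=\sum_{k=1}^K\ \min_{c\in V}\sum_{i\in z(k)}p_i\,d(i,c)^2 .$$

**THEOREM 1.** *Let $\varepsilon\in(0,1)$ and $\xi=\varepsilon+2(m+1)p_{\max}$. For the planar or Euclidean instances above, a randomized algorithm running in time $n^{O(1)}(\log N)^{f(\varepsilon,m)}$ returns at most $f(\varepsilon,m)$ plans, not necessarily contiguous. With probability at least $1/2$, for every admissible plan $z^*$ some returned plan $z$ satisfies the following.*

*(a) $\phi_{comp}(z)\le(1+\varepsilon)\,\phi_{comp}(z^*)$.*

*(b) Every profile of $z$ is within $\xi$ of the convex hull of the profiles of $z^*$.*

*(c) After renumbering, the profiles of $z(k)$ and $z^*(k)$ are within $\xi$ of each other for all but at most $\varepsilon K$ indices $k$.*

The running time is polynomial for fixed $\varepsilon$ and $m$. When $N=n^{O(1)}$, it is at most $f'(\varepsilon,m)\,n^{O(1)}$.

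### 3.2. Political Fairness Metrics

Let $A_k$ and $B_k$ be the scaled votes of two parties in district $k$. The metrics are those of Swamy et al. (2023).

- Competitiveness is $\phi_{cmpttv}=\max_k|A_k-B_k|/(A_k+B_k)$.
- The efficiency gap is $\phi_{EG}=|\sum_k W_k|/\sum_k(A_k+B_k)$. Here $W_k=(A_k-3B_k)/2$ if the first party wins district $k$, and $W_k=(3A_k-B_k)/2$ otherwise.
- For partisan asymmetry, sort the first party's vote-shares as $v_1\ge\dots\ge v_K$. Let $\hat\omega_k$ be the average over $l$ of $v_l+\frac12-v_k$, with each term truncated to $[0,1]$. Then $\phi_{PA}=\frac1K\sum_k|\hat\omega_k+\hat\omega_{K-k+1}-1|$.

**COROLLARY 1.** *Let $z^*$ and $z$ be as in Theorem 1. Suppose every district of $z^*$ has population in $[1-\tau,1+\tau]$ and $A_k+B_k\ge t_0$, where $4\xi\le t_0\le1$. Let $\zeta$ be the fraction of districts of $z^*$ with $|A_k-B_k|\le2\xi$. Then $z$ has population deviation at most $\tau+\xi$, and*

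$$\phi_{cmpttv}(z)\le\phi_{cmpttv}(z^*)+O(\xi/t_0),$$

$$|\phi_{PA}(z)-\phi_{PA}(z^*)|=O(\xi/t_0),\qquad |\phi_{EG}(z)-\phi_{EG}(z^*)|=O((\xi+\zeta)/t_0).$$

The proof is in Section EC.6. The same plan $z$ works for every election recorded in the counts. The term $\zeta$ arises because the efficiency gap jumps at a tie.

### 3.3. Contiguity

The plan $z^*$ in Theorem 1 may be contiguous, but $z$ cannot then be required to be contiguous unless $\mathrm{NP}=\mathrm{RP}$. Partitioning a planar graph into connected triples is NP-complete (Dyer and Frieze 1985). Give each vertex population zero and attach to it many leaves of total population $1/3$. A partition into connected triples gives a perfectly balanced contiguous plan. Conversely, any contiguous plan with deviation below $1/3$ gives such a partition.

## 4. Solution Method

Let $\delta$ be a sufficiently small multiple of $\varepsilon^2$ such that $M=1/\delta$ is an even integer. The notation $O(\cdot)$ hides absolute constants, and $f$ denotes any quantity bounded in terms of $\varepsilon$ and $m$. Assume $p_{\max}\le3/2$, since otherwise no plan is admissible.

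**Algorithm 1.** For each *signature*, which is a rough description of a plan:

1. Solve a linear program to obtain a fractional *guide*.
2. Coarsen the map into a random network of bounded treewidth.
3. Optimize over this network, following the guide on the pairs that the network represents poorly.
4. Un-coarsen the result into exactly $K$ districts.

### 4.1. Signatures and the Guide

Until the final rounding step, the coordinates of each $a_i$ are rounded down to multiples of $\delta$. The *type* of a district is its profile, rounded down in the same way. Types of admissible districts lie in a set $\mathcal Q$ of size at most $f$.

The *signature* of an admissible plan consists of the set $S$ of its types and a number $h_q$ for each $q\in S$. Here $h_q$ is the number of districts of type $q$, rounded down to a multiple of $\delta K/|\mathcal Q|$. Thus $\sum_qh_q\ge(1-\delta)K$, and there are at most $f$ signatures. Fix a signature that occurs. Let $z^*$ be a most compact admissible plan with this signature, and put $\mathrm{OPT}=\phi_{comp}(z^*)$.

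A *piece* $\sigma$ represents a possibly fractional number of districts. It has a center $c_\sigma$, a type $q_\sigma\in S$, a weight $y_\sigma\ge0$, and an amount $x_{\sigma i}\ge0$ of the population of each unit $i$. Its cost is $\sum_ix_{\sigma i}d(i,c_\sigma)^2$. It has *tolerance* $\alpha$ if

$$\Big\|\sum_ix_{\sigma i}a_i-y_\sigma q_\sigma\Big\|\le\alpha y_\sigma. \tag{1}$$

For $\alpha=O(\delta)$, its population $x(\sigma)=\sum_ix_{\sigma i}$ lies in $[y_\sigma/3,\,2y_\sigma]$.

Take one piece for each center and type. Minimize the total cost subject to (1) with $\alpha=\delta$ and to $\sum_\sigma x_{\sigma i}=p_i$. This linear program has value at most OPT.

With $\lambda=\delta^2/(4|\mathcal Q|N^3)$, delete the pieces of weight below $\lambda$, and then the amounts below $\lambda^2$. The result is the guide $F$. Every positive $p_i$ is at least $N^{-2}$, so $F$ places between $(1-\delta)p_i$ and $p_i$ of each unit. Its pieces have tolerance $2\delta$. Let $F_{ci}$ be the total amount of unit $i$ that $F$ places at center $c$.

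### 4.2. Coarsening

Let $r(v)$ and $\rho(v)$ be the smallest radii at which the closed ball about $v$ has population at least $1/4$ and at least $M$, respectively. Both functions are 1-Lipschitz. When $K<M$, the function $\rho$ is not used, and statements about it are omitted.

Rounding a fractional district near $v$ will cost about $\rho(v)^2$. For an isolated town this may far exceed OPT, so such places are first grouped into clumps.

**LEMMA 1.** *One can compute a partition of $V$ into clumps, a representative $\pi(v)$ of the clump containing $v$, and a set $T\subseteq V$ with the following properties, where $\gamma>0$ depends only on $\delta$.*

*(a) Each clump has at most $4M$ sites such that each of its units $i$ is within $2r(i)$ of a site. On each clump, $\rho$ varies by a factor of at most 2.*

*(b) If $i$ and $c$ lie in different clumps, then $\rho(i)\le(d(i,c)+r(i))/\gamma$ and*

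$$d(i,\pi(i))+d(c,\pi(c))\le O(\delta)\,d(i,c)+4r(i)\mathbf 1[i\in T].$$

*(c) $\sum_ip_ir(i)^2\le14\,\mathrm{OPT}$ and $\sum_{i\in T}p_ir(i)^2=O(\delta^2)\,\mathrm{OPT}$.*

The next lemma merges units over many levels. It is the only place where the geometry is used.

**LEMMA 2.** *For $U\subseteq V$ and $\eta>0$, one can sample an acyclic network with nonnegative arc prices, and with a source $i^+$ and a sink $i^-$ joined by a free arc for each $i\in U$, such that the following hold.*

*(a) Its treewidth is bounded in terms of $\eta$, and its directed paths have $O(\log N)$ arcs.*

*(b) Every path from $i^+$ to $c^-$ has price at least $d(i,c)^2$.*

*(c) For each pair $(i,c)$, with probability at least $1-\eta$ some such path has price at most $(1+\eta)d(i,c)^2$.*

*The sampling time is $(n\log N)^{O(1)}$ times a function of $\eta$.*

Fix $\eta\le\delta$, depending only on $\delta$, as required by Lemma 3 below. The *combined network* has three kinds of components.

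- Each clump has its own network from Lemma 2.
- Each site $s$ has a node. For $i$ and $c$ in its clump, there are arcs $i^+\to s$ and $s\to c^-$ with prices $2d(i,s)^2$ and $2d(s,c)^2$.
- A separate *global network* from Lemma 2 is built on the representatives, and its prices are multiplied by $1+\delta$. Each $i^+$ has an arc to the global source of $\pi(i)$, and the global sink of $\pi(i)$ has an arc to $i^-$. Both arcs have price $(4/\delta)\,d(i,\pi(i))^2$.

Each clump has at most $4M$ sites and attaches to the global network at two adjacent nodes. The treewidth is therefore at most $f$. By the triangle inequality, every path from $i^+$ to $c^-$ still has price at least $d(i,c)^2$.

A pair $(i,c)$ is *blocked* if its members lie in different clumps and the event in Lemma 2(c) fails for $(\pi(i),\pi(c))$ in the global network. Each pair is blocked with probability at most $\eta$. Let $\psi(i,c)$ be the price of a cheapest path for an unblocked pair, and let $\psi(i,c)=d(i,c)^2$ for a blocked pair.

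### 4.3. Optimization on the Coarse Network

A *relaxed plan* consists of pieces together with amounts $\tilde x_{ci}\ge0$ of unit $i$ left *unplaced* at center $c$. Each piece is either *rigid*, with integer weight, or *loose*. Loose pieces are forbidden when $K<M$.

Let $K_q$ be the total rigid weight of type $q$, let $K'=K-\sum_qK_q$, and let $Y$ be the total loose weight. The relaxed plan has tolerance $\alpha$ if its pieces satisfy (1) and

$$\Big|\sum_\sigma x_{\sigma i}+\sum_c\tilde x_{ci}-p_i\Big|\le\alpha p_i\quad\forall\, i, \tag{2}$$

$$\sum_i\tilde x_{ci}\le\alpha\sum_iF_{ci}\quad\forall\, c, \tag{3}$$

$$\sum_q\min(K_q,h_q)\ge(1-\alpha)K, \tag{4}$$

$$|Y-K'|\le\alpha K',\quad\text{or}\quad K'=0\text{ and }Y\le1+\alpha. \tag{5}$$

Its *value* is

$$\sum_{\sigma,i}x_{\sigma i}d(i,c_\sigma)^2+\sum_{c,i}\tilde x_{ci}d(i,c)^2+\frac1\delta\sum_{\sigma\text{ loose}}y_\sigma\rho(c_\sigma)^2 .$$

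Its *network value* is obtained by replacing $d^2$ with $\psi$. It is *anchored* if, for every blocked pair $(i,c)$, the total amount of $i$ at center $c$ equals $F_{ci}$.

**LEMMA 3.** *If $\eta$ is small enough in terms of $\delta$, then with probability at least $1/2$ there is an anchored relaxed plan with tolerance $O(\delta)$ and network value at most $(1+O(\delta))\,\mathrm{OPT}$, whose positive amounts and weights are at least $\delta^2\lambda^2$.*

The proof overlays $z^*$ and $F$. It uses $F$ on the blocked pairs and shifts back to $z^*$ in $\delta^{-2}$ small steps, so that no composition is disturbed by much.

**LEMMA 4.** *A dynamic program running in time $n^{O(1)}(\log N)^f$ either fails or returns a relaxed plan with tolerance $O(\delta)$. When the event of Lemma 3 occurs, it returns one with value at most $(1+O(\delta))\,\mathrm{OPT}$.*

### 4.4. Un-coarsening

**LEMMA 5.** *From a relaxed plan with tolerance $O(\delta)$ and value $\Phi$, one can compute in polynomial time a plan $z$ with*

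$$\phi_{comp}(z)\le\Phi+O(\sqrt\delta)(\Phi+\mathrm{OPT}).$$

*Up to error $O(\delta)+2(m+1)p_{\max}$, all profiles of $z$ lie in $\operatorname{conv}S$, and there are disjoint sets of $K_q$ districts with profile $q$, one set for each $q\in S$.*

*Proof of Theorem 1.* Let $s$ be the number of possible signatures. For each signature whose linear program is feasible, run steps 2–4 independently $\lceil\log_2 2s\rceil$ times and keep the most compact output. With probability at least $1/2$, the event of Lemma 3 occurs at least once for every signature that occurs.

The plan kept for such a signature has cost at most $(1+O(\sqrt\delta))\,\mathrm{OPT}$. This proves (a) for all admissible plans with that signature. Each of these plans has a profile within $O(\delta)$ of each $q\in S$, which gives (b). Each also has at least $h_q$ districts of type $q$, so (4) gives (c). ∎

## 5. Conclusions

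Without contiguity, and up to small additive errors in district compositions, the trade-off between compactness and political fairness can be approximated arbitrarily well in polynomial time for any number of districts. The proof suggests two design principles for multilevel methods. Each assignment should be decided at a level comparable to its length, and a fractional solution should decide the assignments that coarsening represents poorly.

Two questions remain. The first is whether the dependence on $\varepsilon$ can be made moderate. The second is which structural conditions on a map allow contiguity to be restored.

# E-Companion

## EC.1. Proof for Lemma 1

Let district $k$ of $z^*$ have center $c_k$ and cost $I_k$. Its population farther than $2\sqrt{I_k}$ from $c_k$ is less than $1/4$, so $r(c_k)\le2\sqrt{I_k}$. Hence $r(i)^2\le2d(i,c_k)^2+8I_k$ for each of its units. Summing gives the first part of (c).

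To choose the sites of a clump, scan its units by nondecreasing $r$. Keep $v$ if the ball $B(v,r(v))$ is disjoint from the balls already kept. Every unit $i$ of the clump is then within $2r(i)$ of a site. If $K<M$, take $V$ as the only clump and $T=\emptyset$. There are at most $4K$ sites, and the lemma holds. Assume from now on that $K\ge M$.

**Shells.** Put $J=\delta^{-3}$ and $\gamma=\delta^{2J+1}/4$. Call a unit $s$ *dense* if $r(s)\le\gamma\rho(s)$. For dense $s$ and $t=1,\dots,J$, let $R_t=\delta^{-2t}\gamma\rho(s)$. The shells

$$\{v:\ \delta R_t<d(s,v)\le R_t/\delta\}$$

are disjoint subsets of $B(s,\rho(s)/4)$, a ball of population below $M$. Let $\Omega(s)$ be the sum of $p_ir(i)^2$ over this ball.

Fewer than $4M$ shells have population at least $1/4$, and fewer than $J/2$ contribute more than $2\Omega(s)/J$ to this sum. Choose a shell with neither property, and let $R(s)$ be its value of $R_t$.

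If $3\delta R(s)\le d(s,v)\le R(s)/(2\delta)$, then $B(v,d(s,v)/2)$ lies in the chosen shell. Therefore

$$r(v)>d(s,v)/2. \tag{EC.1}$$

Such a unit $v$ is not dense, because $\rho(v)\le\frac54\rho(s)$ and $R(s)\ge\delta^{-2}\gamma\rho(s)$.

**Clumps.** Scan the dense units by nonincreasing $R$. Select $s$ unless it is within $3\delta R(s')$ of a previously selected $s'$. By the preceding paragraph, a selected $s$ is farther than $R(s')/(2\delta)$ from each earlier selected $s'$. The balls $B(s,R(s))$ about selected units are therefore disjoint.

These balls are clumps with representative $s$, and each has population at least $1/4$. All other units are singleton clumps. Let $T$ be the union of the chosen shells of the selected units.

**Part (a).** In the clump of $s$, we have $r\le2R(s)$. The disjoint balls about its sites thus lie in $B(s,3R(s))$, whose population is below $M$. Hence there are at most $4M$ sites. The bound on $\rho$ follows from $R(s)\le\rho(s)/4$.

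**Part (b).** The first inequality is immediate if $i$ is not dense. A dense $i$ is within $3\delta R(s)$ of a selected $s$, and then $d(i,c)\ge R(s)/2\ge\gamma\rho(i)$.

For the second inequality, singleton clumps contribute nothing. Suppose $i$ lies in the clump of a selected $s$. If $d(i,s)<3\delta R(s)$, then $d(i,s)\le6\delta\,d(i,c)$. Otherwise $i\in T$, and $d(i,s)<2r(i)$ by (EC.1).

Suppose $c$ lies in the clump of a selected $s$, so that $d(c,s)\le R(s)<d(i,s)$. If $d(i,s)>R(s)/(2\delta)$, then $R(s)\le4\delta\,d(i,c)$. Otherwise $i\in T$, and $R(s)<2r(i)$ by (EC.1).

**Part (c).** If $i\in B(s,\rho(s)/4)$ for a selected $s$, then $\rho(s)\le\frac43\rho(i)$, and the clump of $s$ lies in $B(i,\frac23\rho(i))$. Each $i$ therefore has at most $4M$ such $s$. The sum over $T$ is at most $(8M/J)\cdot14\,\mathrm{OPT}=O(\delta^2)\,\mathrm{OPT}$. ∎

## EC.2. Proof for Lemma 2

Three published facts are used. Each has a polynomial-time construction.

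- **(P1)** For any $D>0$, a planar metric has a random partition into parts of diameter at most $D$ that separates any $u,v$ with probability $O(d(u,v)/D)$ (Klein et al. 1993, Rao 1999). In the Euclidean plane, a randomly shifted grid does the same.
- **(P2)** For $\theta\in(0,1)$ there is $H=H(\theta)$ with the following property. Every edge-weighted planar graph of diameter $D$ has a partition into connected parts of diameter at most $\theta D$. For any vertices $u,v$, some $u$–$v$ path of length at most $(1+\theta)d(u,v)$ meets every part on a path of at most $H$ edges in the quotient graph between the parts of $u$ and $v$. This is the shortcut partition of Chang et al. (2023).
- **(P3)** A planar graph of hop-diameter at most $H$ has treewidth at most $3H+1$ (Robertson and Seymour 1984).

**Levels.** Let $b$ be a sufficiently large multiple of $\lceil1/\eta\rceil$, and put $\Lambda=b^b$. Choose $o$ uniformly from $\{0,\dots,b-1\}$, and set $D_j=b^{o}\Lambda^j$. The index $j$ runs from $-1$ to the first value with $D_j\ge bN^2$.

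The top level has the single cluster $U$. Each lower level $j$ refines level $j+1$ by an independent partition from (P1) with $D=D_j$. The bottom clusters are singletons. Each cluster $C$ receives a reference point $u_C\in C$.

**Hubs.** Fix a cluster $B$ at level $j+1$. Its children receive sets of *hubs*, which are units within $O(D_{j+1})$ of $B$, with two properties:

1. Any two children $C,C'$ share a hub $h$ with $d(u_C,h)+d(h,u_{C'})\le d(u_C,u_{C'})+3D_j$.
2. The child–hub incidence graph has treewidth bounded in terms of $\eta$.

In the Euclidean case, give every child all points of a maximal $D_j$-separated subset of $B$. There are $O(\Lambda^2)$ such points.

In the planar case, take the subgraph induced by a ball of radius $2D_{j+1}$ about $u_B$. It preserves the distances within $B$ and has diameter at most $4D_{j+1}$. Apply (P2) with $\theta=1/(4\Lambda)$, so that the parts have diameter at most $D_j$. By (P3), the quotient has a chordal supergraph whose vertices can be ordered so that the earlier neighbors of each vertex form a clique of size at most $3H+1$.

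Let $\mathcal H(X)$ be the set of parts reachable from part $X$ in this supergraph by at most $H$ steps, each to an earlier part. It has at most $(3H+2)^H$ members. Fix one point in each part. A child whose reference point lies in $X$ receives the fixed points of $\mathcal H(X)$ as its hubs.

For property 1, take the quotient path given by (P2), and shorten it as far as possible using chords in the supergraph. No interior part of the result is later than both of its neighbors, since those neighbors would be adjacent. The earliest part is therefore reached by descending from either end, and it supplies a common hub. This part has diameter at most $D_j$ and meets a path of length at most $d(u_C,u_{C'})+D_j$, which proves property 1.

For property 2, the parts $X$ with a given member in $\mathcal H(X)$ induce a connected subgraph of the supergraph. Replace each bag of a tree decomposition of the supergraph by the union of the sets $\mathcal H(X)$ over its members. Then attach one leaf bag for each child, containing that child and its hubs. This is a tree decomposition of bounded width.

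**Network.** Each cluster $C$ has nodes $C^+$ and $C^-$. The bottom clusters supply the sources and sinks, with free arcs $i^+\to i^-$. Each child $C$ of $B$ has free arcs $C^+\to B^+$ and $B^-\to C^-$.

For each hub $h$ of $C$, put $t=\lceil d(u_C,h)/D_j\rceil+1=O(\Lambda)$. Add free arcs $C^+\to(B,h,t)^+$ and $(B,h,t)^-\to C^-$. Finally, add arcs $(B,h,t)^+\to(B,h,t')^-$ with price $(t+t')^2D_j^2$.

The portion belonging to each $B$ has bounded treewidth, and the portions are glued in a tree along the pairs $C^\pm$. This gives (a). Since $tD_j\ge d(i,h)$ for every $i\in C$, (b) holds.

For (c), let $\ell=d(i,c)>0$. With probability $1-O(1/b)$, some $j$ satisfies $bD_j\le\ell\le D_{j+1}/b$. By (P1) and a geometric sum, $i$ and $c$ then share a cluster at level $j+1$ with probability $1-O(1/b)$. In that case property 1 gives a path of price at most $(\ell+9D_j)^2\le(1+9/b)^2\ell^2$. ∎

## EC.3. Proof for Lemma 3

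In this section, $C_\delta$ denotes quantities that depend on $\delta$ but not on $\eta$.

**Prices.** Write $d=d(i,c)$. For a pair within one clump, the sites always give $\psi=O(d^2+r(i)^2)$. Also, $\psi\le(1+\eta)d^2$ with probability at least $1-\eta$. For a pair in different clumps, Lemma 1(b) gives

$$\psi\le(1+O(\delta))\,d^2+O(1/\delta)\,r(i)^2\,\mathbf 1[i\in T].$$

Thus $\psi\le C_\delta(d^2+r(i)^2)$ always holds. By Lemma 1(c), the expected cost of $z^*$ under $\psi$ is at most $(1+O(\delta))\,\mathrm{OPT}$. Since $\psi\ge d^2$, Markov's inequality applied to the excess shows that, with probability at least $9/10$,

$$\sum_k\sum_{i\in z^*(k)}p_i\,\psi(i,c_k)\le(1+O(\delta))\,\mathrm{OPT}. \tag{EC.2}$$

If $K<M$, no pair is blocked, and $z^*$ itself proves the lemma. Assume $K\ge M$.

**The overlay graph.** Regard the districts of $z^*$ as pieces of weight 1. Form a bipartite graph with the populated units on one side and the pieces of both $z^*$ and $F$ on the other. Each positive amount is an edge $e$, with mass $x_e$, unit $i_e$, and center $c_e$. Let $x(v)$ be the total mass at node $v$. This graph does not depend on the random network, and

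$$\sum_ex_e\big(d(i_e,c_e)^2+r(i_e)^2\big)\le30\,\mathrm{OPT}. \tag{EC.3}$$

Let $w=\delta^{-2}$, and let $E_0$ be the set of edges whose pairs are blocked. For $t=0,\dots,w$, define two sets.

- $Z_t$ is the set of nodes $v$ at which $E_t$ has mass greater than $x(v)/w$.
- $E_{t+1}$ consists of $E_t$ and all edges incident to $Z_t$.

Both sequences are increasing. Put $\hat E=E_{w+1}$. Let $\theta(e)$ be the fraction of $t\in\{1,\dots,w\}$ with $e\in E_t$, and define $\theta(v)$ in the same way from $Z_t$. Then

$$\sum_{e\ni v}x_e\,|\theta(e)-\theta(v)|\le2\delta^2x(v),\qquad\theta(e)\ge\theta(v)-\delta^2\quad\text{for } e\ni v. \tag{EC.4}$$

To see this, compare membership of $v$ in $Z_t$ with membership of its edges in $E_t$. If $v\in Z_{t-1}$, they agree completely. If $v\notin Z_t$, they disagree on mass at most $x(v)/w$. At most one value of $t$ falls under neither case.

Note also that $\hat E$ contains every edge with $\theta(e)>0$ and every edge at a node with $\theta(v)>0$.

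**The set $\hat E$ is cheap.** By Markov's inequality, $\Pr[v\in Z_t]\le w\max_e\Pr[e\in E_t]$. Hence $\Pr[e\in\hat E]\le(1+2w)^{w+1}\eta$.

Call an edge *external* if its unit and center lie in different clumps, and *internal* otherwise. By Lemma 1(b), the Lipschitz property of $\rho$, and (EC.3), the external edges of $\hat E$ contribute at most $C_\delta\eta\,\mathrm{OPT}$ in expectation to $\sum x_e(\rho(i_e)^2+\rho(c_e)^2)$.

Now fix a clump. Let $m_t$ be the mass of its internal edges in $E_t$. Let $X$ be the mass of the external edges of $\hat E$ whose unit or center lies in it. Then $m_0=0$, and the definition of $Z_t$ gives

$$m_{t+1}\le m_t+w(2m_t+X).$$

So $m_{w+1}\le C_\delta X$. Since $\rho$ varies by a factor of at most 2 on the clump, the internal edges contribute at most $C_\delta$ times as much as the external edges.

Put $\nu=\delta^2$. For sufficiently small $\eta$, these estimates give

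$$\Pr[e\in\hat E]\le\nu^2,\qquad\mathbb E\sum_{e\in\hat E}x_e\big(\rho(i_e)^2+\rho(c_e)^2+\psi(i_e,c_e)\big)\le\nu^2\,\mathrm{OPT}. \tag{EC.5}$$

Let $\mu$ be the expected mass of $\hat E$. With probability at least $7/10$, three events hold together: (EC.2) holds, the sum in (EC.5) is at most $10\nu^2\mathrm{OPT}$, and $\hat E$ has mass at most $10\mu$. Fix such an outcome.

**Interpolation.** A district $\sigma$ of $z^*$ receives the amounts $(1-\theta(e))x_e$ and the weight $1-\theta(\sigma)$. It is rigid if $\theta(\sigma)=0$, is discarded if $\theta(\sigma)>1-\delta$, and is loose otherwise.

A piece $\sigma$ of $F$ receives the amounts $\theta(e)x_e$. If $\theta(\sigma)\ge\delta$, it becomes a loose piece of weight $\theta(\sigma)y_\sigma$. Otherwise its amounts are left unplaced at its center.

Blocked edges have $\theta=1$, so the result is anchored. Its positive entries are at least $\delta^2\lambda^2$. Conditions (1)–(3) hold with tolerance $O(\delta)$, as follows.

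- For (1), each retained piece keeps at least a $\delta$ fraction of its weight. By (EC.4), its amounts differ from proportional scaling by $O(\delta^2)$ times its old weight in total.
- For (2), applying (EC.4) at unit $i$ gives a total of $(1\pm O(\delta))p_i$ before discarding. By the second part of (EC.4), discarding removes at most $(\delta+\delta^2)p_i$.
- For (3), a piece of $F$ leaves at most $(\delta+2\delta^2)x(\sigma)$ unplaced.

All edges of a loose piece lie in $\hat E$, and its weight is at most three times their mass. The network value is therefore at most $(1+O(\delta))\,\mathrm{OPT}$.

**The number of districts.** At this point both $K'$ and $Y$ are at most $30\mu$. If $30\mu<1$, then $K'=0$ and $Y<1$, so (4) and (5) hold.

Otherwise put $L=\lfloor\mu/\nu\rfloor\ge\mu/(2\nu)$. Let $\mu_k$ be the expected mass of $\hat E$ at the units of $z^*(k)$. Then $\mu_k\le3\nu^2$ and $\sum_k\mu_k=\mu$, so $L\le3\nu K$. Using $\rho(c_k)^2\le2\rho(i)^2+2d(i,c_k)^2$ and (EC.5),

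$$\sum_k\mu_k\,\rho(c_k)^2\le6\nu^2\,\mathrm{OPT}.$$

The numbers $\mu_k/\nu$ lie in $[0,1]$ and sum to at least $L$. Hence the $L$ districts with the smallest $\rho(c_k)$ satisfy $\sum\rho(c_k)^2\le6\nu\,\mathrm{OPT}$.

Relabel the rigid districts among these $L$ as loose. This adds at most $6\delta\,\mathrm{OPT}$ to the network value and leaves $Y-K'$ unchanged. Now $L\le K'\le L+30\mu=O(\nu K)$, which gives (4). Also $|Y-K'|\le30\mu\le60\nu K'$, which gives (5). ∎

## EC.4. Proof for Lemma 4

**A flow formulation.** Pieces with the same center, type, and status (rigid or loose) can be merged. Attach to each sink $c^-$, by free arcs, one terminal for each type and status, and one terminal for unplaced population. Use one commodity for each distinct rounded vector $a_i$. For a blocked pair, $F_{ci}$ is a constant amount withdrawn at $i$ and injected at $c^-$, at constant cost $F_{ci}d(i,c)^2$.

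Add one further node adjacent to all terminals, and place each weight variable on the corresponding new edge. The constraints are then located at nodes:

- condition (2) at the sources;
- flow conservation at the intermediate nodes;
- conditions (1) and (3) at the terminals;
- conditions (4) and (5) at the added node.

The graph has treewidth at most $f$. The constraints at each node involve at most $f$ sums of nonnegative variables on its incident edges. The objective is linear with nonnegative coefficients.

Routing the plan of Lemma 3 along cheapest paths gives a feasible *comparison solution* whose objective is the network value. Its positive sums lie between $\delta^2\lambda^2$ and $O(K)$.

**The dynamic program.** Let $\ell=O(\log N)$ bound the number of nodes on a directed path, and put $\beta=\delta/\ell$. Restrict the real variables to zero and the powers of $1+\beta$ in the relevant range. Round the comparison solution down accordingly. Rigid weights range over $0,\dots,K$.

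A graph of treewidth $t$ has a binary tree decomposition of width $O(t)$ and logarithmic depth, computable in linear time for fixed $t$ (Bodlaender and Hagerup 1998). Duplicate bags so that each variable is assigned to its own bag, which contains its edge. The height is then $\Delta\le f\log N$.

Process the bags from the leaves upward. At each bag, combine the stored assignments of its children with every value of the bag's variable. At the highest bag containing a node, reject an assignment unless that node's sums are within a factor $e^{2\beta}$ of values satisfying its constraints. In (5), the exact value of $K'$ is used.

Give each surviving assignment a key with two components:

- its exact total rigid weight, which must be at most $K$;
- for each partial sum at a node of the bag, either zero or the interval between consecutive powers of $1+\beta/\Delta$ that contains it.

Keep the cheapest assignment for each key. There are at most $(K+1)(\log N)^f$ keys per bag, which gives the running time.

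By induction, a bag at height $t$ stores an assignment that costs no more than the corresponding part of the rounded comparison solution, has the same rigid total, and has partial sums at the bag's nodes within a factor $(1+\beta/\Delta)^t$ of it. Combining these assignments passes every test, so the root stores one.

**Restoring conservation.** In any output, the inflow and outflow of each commodity at each intermediate node agree within a factor $e^{4\beta}$. Process these nodes in topological order, rescaling outflows to equal inflows. Every flow changes by a factor within $e^{\pm4\beta\ell}=1\pm O(\delta)$.

A path decomposition now gives a relaxed plan with tolerance $O(\delta)$. Each path has price at least the corresponding squared distance, so the bound on the value follows. ∎

## EC.5. Proof for Lemma 5

Put $W=\Phi+\mathrm{OPT}$. Rescale the amounts of each unit so that they sum exactly to $p_i$. This keeps the tolerance $O(\delta)$ and multiplies the cost by $1+O(\delta)$.

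The following steps move population between centers. The *size* of a movement is the square root of the population-weighted sum of squared distances moved. By Minkowski's inequality, the square root of the cost increases by at most this size. It therefore suffices to use a constant number of movements of size $O(\sqrt{\delta W})$.

**Absorption.** Suppose the unplaced population at each center $c$ equals $\sum_jg_{cj}$, where $g\ge0$ and

$$\sum_cg_{cj}\le\alpha p_j\ \text{ with }\alpha=O(\delta),\qquad\sum_{c,j}g_{cj}\,d(c,j)^2=O(\delta W).$$

Then this population can be added to the pieces by a movement of size $O(\sqrt{\delta W})$, with each piece growing by an $O(\delta)$ fraction.

To prove this, send the unplaced population at $c$ to the units $j$ in proportion to $g_{cj}$. From $j$, forward it to pieces and unplaced stocks in the proportions in which the population of $j$ was initially held. Repeat with whatever arrives at an unplaced stock.

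By induction, in round $t$ each unit, piece, and stock receives at most $\alpha^t$ times its initial population. The two hops of round $t$ have squared sizes $\alpha^{t-1}O(\delta W)$ and $\alpha^tO(W)$. Summing the geometric series proves the claim.

Apply absorption first with $g_{cj}$ proportional to $F_{cj}$ for each $c$. Its hypotheses follow from (3) and from the fact that $F$ costs at most OPT. All population now belongs to pieces. If there are no loose pieces, then $K'=0$ and the next two steps are skipped.

**Pooling.** If $K'>0$, rescale the loose weights, but not the amounts, so that $Y=K'$. Scan $V$ by nondecreasing $\rho$. Keep $u$ if $B_u=B(u,\rho(u))$ is disjoint from the balls already kept. Each center $c$ then has a kept $u$ with $\rho(u)\le\rho(c)$ and $d(c,u)\le2\rho(c)$.

Move each loose piece to such a $u$, and merge the pieces there into a *pool* of weight $Y_u$. The last term of the value shows that this movement has size $O(\sqrt{\delta W})$, and that $\sum_uY_u\rho(u)^2=O(\delta W)$.

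If $K'=0$, put $k_u=0$ for all $u$. Otherwise round the numbers $Y_u$ up or down to integers $k_u$ with sum $K'$, rounding up the nonintegers with the smallest $\rho(u)$. In both cases $|k_u-Y_u|\le2$, and

$$\sum_u|k_u-Y_u|\,\rho(u)^2\le2\sum_uY_u\,\rho(u)^2=O(\delta W). \tag{EC.6}$$

**Correcting the pools.** For each $u$ with $k_u>Y_u$, take from every rigid piece or pool $\sigma$ a proportional slice of weight

$$(k_u-Y_u)\,\frac{\sum_{j\in B_u}x_{\sigma j}}{\sum_{j\in B_u}p_j},$$

and add it to the pool at $u$. All slices are taken simultaneously. Those sent to $u$ have total weight $k_u-Y_u$.

The balls $B_u$ are disjoint and have population at least $1/\delta$, so each $\sigma$ loses an $O(\delta)$ fraction of its weight. For $j\in B_u$, we have $d(c_\sigma,u)^2\le2d(c_\sigma,j)^2+2\rho(u)^2$. Together with (EC.6), this bounds the squared size of the movement by $O(\delta W)$.

For each $u$ with $k_u<Y_u$, declare a fraction $1-k_u/Y_u$ of its pool unplaced. This population is at most $2(Y_u-k_u)\le4$. Apply absorption with $g_{uj}$ proportional to $p_j$ on $B_u$. Its hypotheses follow from the disjointness and population of the balls, and from (EC.6). A pool with $k_u=0$ is now empty and receives nothing.

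**Forming districts.** Split each rigid piece evenly into as many districts as its original weight, and split each pool evenly into $k_u$ districts. This gives exactly $K$ fractional districts with known centers. Those from rigid pieces have profiles within $O(\delta)$ of their types. The others have profiles within $O(\delta)$ of $\operatorname{conv}S$.

These statements remain true for the original, unrounded vectors $a_i$. For the known centers they are linear constraints. A linear program therefore finds a fractional assignment satisfying them with cost at most $\Phi+O(\sqrt\delta)W$.

**Assigning whole units.** Use as variables the fractions of each unit assigned to each district. Impose one equation for each unit, and $m+1$ equations fixing the profile of each district. Move to a vertex of no greater cost, and fix all integral variables.

Suppose $t>0$ fractional variables remain, and $k$ districts whose equations are still imposed contain one. Each unit involved has at least two fractional variables, so $t\le t/2+(m+1)k$. Some such district therefore has at most $2(m+1)$ fractional variables. Drop its equations and repeat.

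The process ends with an integral assignment of no greater cost. Each profile has changed by at most $2(m+1)p_{\max}$. ∎

## EC.6. Proof for Corollary 1

Let $h=\phi_{cmpttv}(z^*)$. The population bounds, the inequality $A+B\ge t_0$, and the inequality $|A-B|\le h(A+B)$ all hold on the convex hull of the profiles of $z^*$. By Theorem 1(b), every district of $z$ has population deviation at most $\tau+\xi$, has at least $t_0/2$ voters, and satisfies $|A-B|\le h(A+B)+4\xi$. Its margin is thus at most $h+8\xi/t_0$.

The districts matched in Theorem 1(c) have vote-shares differing by $O(\xi/t_0)$. Sorting two sequences does not increase their $\ell_1$ distance. Hence

$$D:=\frac1K\sum_k|v_k-v_k^*|\le\varepsilon+O(\xi/t_0)=O(\xi/t_0).$$

Truncation is 1-Lipschitz, so $|\hat\omega_k-\hat\omega_k^*|\le D+|v_k-v_k^*|$. It follows that $|\phi_{PA}(z)-\phi_{PA}(z^*)|\le4D$.

Finally, a matched district with $|A_k-B_k|>2\xi$ in $z^*$ keeps its winner, so its term $W_k$ changes by at most $2\xi$. At most $(\varepsilon+\zeta)K$ other districts remain, and each of their terms changes by $O(1)$. The denominator of the efficiency gap is the same for both plans and is at least $t_0K$. ∎
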